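\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\renewcommand{\qedsymbol}{$\blacksquare$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\Xs}{\mathbb{X}^\star}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Qe}{\bar{\mathcal{Q}}_\varepsilon}
\newcommand{\Ne}{\mathcal{N}(\varepsilon)}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sign}{sign}

\title{On Sharp Turnpike Rates and Exact Cropping in Training ResNets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
With the soft cross-entropy as stage cost, ResNet training becomes a strictly dissipative optimal control problem. Under a reachability assumption, it is known that at most $O(\varepsilon^{-2})$ layers of an optimally trained network are farther than $\varepsilon$ from the loss minimizers. This paper removes the assumption for every continuous non-polynomial activation function and shows that the bound is never tight. For activations with a kink at the origin, such as ReLU, we prove the bound $O(\varepsilon^{-1})$, and we show on a dataset of two samples that it is optimal. We then consider two-layer ReLU blocks of any width. If the weights obey a norm bound, or if the output features stay separated, layer $k$ of a network of depth $N$ is within $O(\rho^k+1/N)$ of the minimizers, with $\rho<1$. Moreover, all parameters beyond the first $O(\log N)$ layers are exactly zero. Neither $1/N$ nor $\log N$ can be improved.
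\end{abstract}

\noindent\textbf{Keywords:} Optimal control $\cdot$ Turnpike property $\cdot$ Deep learning $\cdot$ Reachability $\cdot$ Weight decay

\section{Introduction}

Optimal control offers a way to ask how many layers a neural network needs. In a Residual Network (ResNet) \citep{he2016} the layer index acts as time and the parameters act as inputs, so training is an Optimal Control Problem (OCP) whose horizon is the depth. If the loss is charged at every layer, optimal solutions stay close to the loss minimizers for most of the horizon. This is an instance of the turnpike phenomenon, see the survey by \citet{gz2022}.

\citet{esteve2020} and \citet{fhs2024} study such training problems with quadratic tracking costs. The former obtain exponential decay for neural ODEs under a controllability assumption, and the latter derive depth bounds from dissipativity. \citet{pf2024} treat classification with the soft cross-entropy. Assuming exponential reachability, they show that at most $O(\varepsilon^{-2})$ layers are farther than $\varepsilon$ from the subspace of minimizers, and they propose to crop the layers that lie on the turnpike. \citet{phff2025,phff2026} extend the approach to standard architectures and to early exits. The later paper verifies its reachability assumption for ReLU ResNets of suitable width and bounds the number of exits with loss above $\eta$ by $O(1/\eta)$. For a locally quadratic loss this is again the order $\varepsilon^{-2}$.

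Simultaneous controllability of many samples has been established by \citet{rz2023} for ReLU and by \citet{cheng2023} for nonlinear Lipschitz activations, in both cases with a trainable matrix after the activation. \citet{tg2020} treat a class of smooth activations in continuous time. Inputs that vanish after a stopping time are known for neural ODEs with $\ell^1$ penalties \citep{eg2023,jg2026}. These proofs rescale time, which is not possible in a ResNet.

In this paper, we strengthen the turnpike result of \citet[Proposition~12]{pf2024} in three ways. First, we prove that the loss minimizers can be reached exactly for every continuous non-polynomial activation, so that no reachability assumption is needed, and we lower the bound to $o(\varepsilon^{-2})$. Second, for activations with a kink we lower it to $O(\varepsilon^{-1})$ and show that this order is attained. Third, for two-layer ReLU blocks with a norm bound or with separated outputs, we prove an exponential turnpike down to the accuracy $1/N$. In this case ordinary weight decay switches off all but $O(\log N)$ layers, so cropping leaves the learned map unchanged. In contrast to the continuous-time results above, the stopping time need not be bounded in $N$. Table~\ref{tab} compares the bounds.

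Section~\ref{sec:ocp} states the training problem. Section~\ref{sec:reach} is devoted to reachability and Section~\ref{sec:tp} to the resulting turnpike rates. Two-layer blocks are analyzed in Section~\ref{sec:two}, and Section~\ref{sec:concl} concludes.

\begin{table}[ht]
\centering\small
\caption{Number of layers farther than $\varepsilon$ from the minimizers.}\label{tab}
\begin{tabular}{llll}
\toprule
Architecture & Hypothesis & Bound & Reference\\
\midrule
\eqref{eq:one}, $\sigma$ continuous & exponential reachability & $O(\varepsilon^{-2})$ & known, see \eqref{eq:old}\\
\eqref{eq:one}, $\sigma$ non-polynomial & none & $o(\varepsilon^{-2})$ & Theorem~\ref{thm:one}\\
\eqref{eq:one}, $\sigma$ with a kink & none & $O(\varepsilon^{-1})$, sharp & Theorem~\ref{thm:one}, Proposition~\ref{prop:sharp}\\
\eqref{eq:two}, ReLU & norm bound or separation & $O(\log\varepsilon^{-1})$ for $\varepsilon\gtrsim1/N$ & Theorem~\ref{thm:two}\\
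\bottomrule
\end{tabular}
\end{table}

\section{ResNet Training as an Optimal Control Problem}\label{sec:ocp}

\subsection{Problem Formulation}

We fix a dataset with features $x^1,\dots,x^D\in\R^n$ and labels $y^i\in\{1,\dots,C\}$, where $n\ge C\ge2$. Throughout, equal features carry equal labels, which is necessary for zero loss. The samples are propagated by
\begin{equation}\label{eq:one}
x^i_{k+1}=x^i_k+\sigma(A_kx^i_k+b_k),\qquad x^i_0=x^i,
\end{equation}
where $\sigma$ is continuous, acts element-wise, and satisfies $\sigma(0)=0$. The input is $u_k=(A_k,b_k)$. Boldface letters denote stacked samples, $\bx^0$ is the stacked data, all norms are Euclidean, and $t_+=\max\{t,0\}$.

Let $p(c|x)$ be the softmax probabilities of the first $C$ components of $x$. For $p_d\in(1/C,1)$, the smoothed labels are $\tilde q(y|y)=p_d$ and $\tilde q(c|y)=(1-p_d)/(C-1)$ for $c\ne y$. The soft cross-entropy, normalized to have minimum zero, is
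\[
L(\bx)=\frac1D\sum_{i=1}^D\sum_{c=1}^C\tilde q(c|y^i)\log\frac{\tilde q(c|y^i)}{p(c|x^i)} .
\]
For $r>0$ and $\gamma>0$, the training OCP of \citet{pf2024} reads
\begin{equation}\label{eq:ocp}
V_N^\gamma(\bx^0)=\min_{u_0,\dots,u_{N-1}}\ \sum_{k=0}^{N-1}\big(L(\bx_k)+r\norm{u_k}^2\big)+\gamma L(\bx_N)
\end{equation}
subject to the dynamics. The case $\gamma=0$ amounts to $\gamma=1$ at depth $N-1$. Minimizers exist because the objective is continuous and coercive.

From now on, $(\bx_k,u_k)$ denotes an optimal solution and $J_k=V^\gamma_{N-k}(\bx_k)$ is its cost from layer $k$ on. The loss of layer $j$ has the weight $w_j=1$ for $j<N$ and $w_N=\gamma$, and we set $T_k=\sum_{j\ge k}w_j=N-k+\gamma$. Positive constants $K,c$ may change from line to line. They may depend on the data, the architecture, $p_d$, $r$, and $\gamma$, but never on $N$, $k$, $\varepsilon$, or the choice of the optimal solution.

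\subsection{Geometry of the Soft Cross-Entropy}

Let $e_1,\dots,e_n$ be the unit vectors and $\one=e_1+\dots+e_C$. Let $P$ be the orthogonal projection onto $\mathbb V=\mathrm{span}\{e_1,\dots,e_C\}\cap\one^\perp$, applied sample-wise to stacked vectors. With $\delta=\log\frac{(C-1)p_d}{1-p_d}>0$ and $z_y=\delta Pe_y$, the minimizers of $L$ and the distance to them are
\[
\Xs=\{\bx\mid Px^i=z_{y^i}\text{ for all }i\},\qquad d(\bx)=\Big(\sum_i\norm{Px^i-z_{y^i}}^2\Big)^{1/2}.
\]
The following facts are essentially those of \citet[Section~3]{pf2024}.

\begin{lem}[Properties of the loss]\label{lem:loss}
The loss is convex, $L(\bx)=L(P\bx)$, and $\nabla L$ is $1$-Lipschitz. There is $\mu>0$ such that, with $\alpha(\varepsilon)=\mu\min\{\varepsilon^2,\varepsilon\}$,
\begin{equation}\label{eq:loss}
\norm{\nabla L(\bx)}^2\le 2L(\bx)\le d(\bx)^2,\qquad L(\bx)\ge\alpha(d(\bx)),
\end{equation}
and, whenever $d(\bx),d(\bx')\le1$,
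\begin{equation}\label{eq:sc}
L(\bx')\ge L(\bx)+\nabla L(\bx)^\top(\bx'-\bx)+\mu\norm{P(\bx'-\bx)}^2 .
\end{equation}
\end{lem}
\begin{proof}
The Hessian form of one sample in the direction $v$ is $\min_t\sum_cp(c|x)([v]_c-t)^2$. It lies between $\min_cp(c|x)\norm{Pv}^2$ and $\norm{Pv}^2$, and the probabilities are bounded below on the convex set $\{d\le1\}$. This gives convexity, the Lipschitz bound, and \eqref{eq:sc}. Since $L$ and $\nabla L$ vanish on $\Xs$, we get $2L\le d^2$, and $L\ge\mu d^2$ for $d\le1$. Convexity then gives $L\ge\mu d$ for $d\ge1$. Finally, $0\le L(\bx-\nabla L(\bx))\le L(\bx)-\frac12\norm{\nabla L(\bx)}^2$.
\end{proof}

\subsection{The Turnpike Property}

Let $\Qe=\{0\le k<N\mid d(\bx_k)>\varepsilon\}$, and let $\Ne$ be the supremum of $\#\Qe$ over all depths and all optimal solutions. \citet{pf2024} assume that some input sequence drives $(d(\bx),u)$ to zero exponentially fast. They deduce $V_N^\gamma(\bx^0)\le\hat V$ for all $N$, and from this
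\begin{equation}\label{eq:old}
\Ne\le\hat V/\alpha(\varepsilon)=O(\varepsilon^{-2})\qquad(\varepsilon\to0).
\end{equation}
The next lemma extracts more from a bounded value function. It only uses that $u=0$ gives the identity map, so it also applies in Section~\ref{sec:two}. The freezing argument in (i) is that of \citet{eg2023}.

\begin{lem}[No leaving arc]\label{lem:tail}
(i) We have $L(\bx_N)\le L(\bx_k)$ for all $k$. (ii) If $\sup_NV_N^\gamma(\bx^0)<\infty$, there is a sequence $\omega(k)\to0$ such that $J_k\le\omega(k)$ for all $1\le k\le N$ and all optimal solutions.
\end{lem}
\begin{proof}
(i) Let $k$ minimize $L(\bx_k)$. Zero inputs from layer $k$ on give $\sum_{j\ge k}w_jL(\bx_j)\le J_k\le T_kL(\bx_k)$. Hence $L(\bx_j)=L(\bx_k)$ for all $j\ge k$.

(ii) The values $V_k^0(\bx^0)$ without terminal penalty increase to a finite limit $\bar V$. A solution attaining $V_N^0(\bx^0)$ has loss at most $\bar V/N$ at the best of its layers $0,\dots,N-1$. Freezing it there shows $V_N^\gamma(\bx^0)\le\bar V+\gamma\bar V/N$. Since $V_N^\gamma(\bx^0)\ge V_k^0(\bx^0)+J_k$, we can take $\omega(k)=\bar V-V_k^0(\bx^0)+\gamma\bar V/k$.
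\end{proof}

\section{Reachability of the Soft Cross-Entropy Minimizers}\label{sec:reach}

The dynamics \eqref{eq:one} are in general not controllable. With ReLU, for example, no component can ever decrease. However, the loss ignores the direction $\one$, so raising all logits but one is as good as lowering that one. The same direction can also store the identity of each sample.

\subsection{Exact Reachability}

\begin{prop}[Exact reachability]\label{prop:reach}
If $\sigma$ is not a polynomial, finitely many layers \eqref{eq:one} map $\bx^0$ into $\Xs$.
\end{prop}
\begin{proof}
We may assume that the samples are distinct. Since $\sigma(0)=0$, the map $x\mapsto x+\sigma(a^\top x+b)v$ is a layer for every $v\in\{0,1\}^n$. Let $\mathcal G$ be the set of finite sums of functions $t\mapsto\sigma(\kappa t+\beta)$ with $\kappa,\beta\in\R$. If $a^\top v=0$, moving along $v$ preserves $a^\top x$. Hence the shear $x\mapsto x+g(a^\top x)v$ is a composition of layers for each $g\in\mathcal G$.

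For continuous non-polynomial $\sigma$, the span of $\mathcal G$ is dense in the continuous functions on every compact interval \citep{leshno1993}. Restricted to a finite set, $\mathcal G$ therefore contains a basis of all functions on that set, together with all its positive integer combinations. In particular, it is not covered by finitely many proper affine subspaces.

\emph{Step 1: distinct projections.} If $Px^i=Px^j$ with $i\ne j$, then $x^i-x^j$ is not a multiple of $e_1$. Choose $a\perp e_1$ with $a^\top x^i\ne a^\top x^j$ for all such pairs. For any pair $i\neq j$, the equation $Px^i+g(a^\top x^i)Pe_1=Px^j+g(a^\top x^j)Pe_1$ then confines the values of $g$ to a proper, possibly empty, affine subspace. After a shear with $v=e_1$ we may thus assume that the $Px^i$ are distinct.

\emph{Step 2: spreading along $\one$.} Choose $a\in\mathbb V$ such that the $a^\top x^i$ are distinct, and $g\in\mathcal G$ such that the $\tau_i=g(a^\top x^i)$ are distinct. For any $\Lambda\in\mathbb N$, the shear with $v=\one$ and $\Lambda g\in\mathcal G$ moves the samples to $x^i+\Lambda\tau_i\one$. Their projections do not change.

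\emph{Step 3: steering the projections.} It remains to produce the displacement $\zeta=(z_{y^i}-Px^i)_i\in\mathbb V^D$. Choose a basis of $\mathbb V^D$ of the form $\mathbf g_l=(\sigma(\kappa_l\tau_i+\beta_l)Pe_{c_l})_i$, $l=1,\dots,m$, with $c_l\le C$, and write $Gt=\sum_lt_l\mathbf g_l$. For $\theta\in[-1,1]$ consider the layer
\begin{equation}\label{eq:layer}
x\mapsto x+\sigma\Big(|\theta|\Big(\kappa_l\frac{\one^\top x}{C\Lambda}+\beta_l\Big)\Big)v,\qquad
v=\begin{cases}e_{c_l}&\theta\ge0,\\ \one-e_{c_l}&\theta<0.\end{cases}
\end{equation}
It depends continuously on $\theta$. If $\one^\top x/(C\Lambda)$ is replaced by $\tau_i$ for sample $i$, the layer displaces the projections by
\[
\psi_l(\theta)=\sign(\theta)\big(\sigma(|\theta|(\kappa_l\tau_i+\beta_l))Pe_{c_l}\big)_i ,
\]
which equals $\theta\mathbf g_l$ for $\theta\in\{0,\pm1\}$. Put $B=\sum_l\max_\theta\norm{\psi_l(\theta)-\theta\mathbf g_l}$ and fix an integer $R\ge\norm{G^{-1}}(\norm\zeta+B+1)$.

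For $t\in[-R,R]^m$ and $j=1,\dots,R$ let $\theta_{l,j}=\sign(t_l)\min\{1,(|t_l|-j+1)_+\}$. For each $l$, these numbers are continuous in $t$, they sum to $t_l$, and at most one of them is not in $\{0,\pm1\}$. Apply the corresponding $mR$ layers \eqref{eq:layer} after Step~2, in a fixed order, and let $\Phi_\Lambda(t)$ be the total displacement of the projections.

By induction over these layers, all displacements are bounded independently of $\Lambda$ and $t$. At each layer, $\one^\top x/(C\Lambda)$ therefore tends to $\tau_i$ for sample $i$ as $\Lambda\to\infty$, uniformly in $t$. So $\Phi_\Lambda(t)\to\sum_{l,j}\psi_l(\theta_{l,j})$ uniformly, and $\norm{\Phi_\Lambda(t)-Gt}\le B+1$ for large $\Lambda$. The continuous map $t\mapsto G^{-1}(\zeta+Gt-\Phi_\Lambda(t))$ then sends $[-R,R]^m$ into itself. By Brouwer's theorem it has a fixed point, at which $\Phi_\Lambda(t)=\zeta$.
\end{proof}

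Shears are also the basic tool of \citet{rz2023}, and Step~3 adapts the fixed-point argument used for arcwise connected subgroups of Lie groups \citep{goto1969}. Continued by zero inputs, the layers of Proposition~\ref{prop:reach} satisfy the exponential reachability assumption for the given dataset.

\subsection{The Cost of Reaching the Minimizers}

Rates require a bound on the value function near $\Xs$. The bound must hold however close two samples of one class are, and wherever they lie in the unbounded set $\Xs$.

\begin{defn}[Kink]
The activation has a kink if $\sigma(t)=\sigma_0(t)+O(t^2)$ as $t\to0$, where $\sigma_0(t)=\sigma_+t$ for $t\ge0$, $\sigma_0(t)=\sigma_-t$ for $t\le0$, and $\sigma_+\ne\sigma_-$.
\end{defn}

Examples are ReLU, leaky ReLU, ReLU6, and SELU. An activation with a kink is not a polynomial.

\begin{lem}[Linear cost-to-go]\label{lem:cost}
If $\sigma$ has a kink, there are $\varepsilon_0,K>0$ such that $V_N^\gamma(\bx)\le Kd(\bx)$ for all $N$ and all $\bx$ with $d(\bx)\le\varepsilon_0$.
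\end{lem}
\begin{proof}
The component $[z]_y$ is positive at $z_y$ and negative at $z_{y'}$ for $y'\ne y$. For an affine function $f$ on $\mathbb V$ and large $\lambda$, the function
\[
\tfrac12\big(|\lambda[z]_y+f(z)|-|\lambda[z]_y|+|\lambda+f(z)|-|\lambda|\big)
\]
therefore equals $f$ near $z_y$ and vanishes near the other $z_{y'}$. Moreover, $(\sigma_+-\sigma_-)|t|=\sigma_0(t)+\sigma_0(-t)$. Hence some linear combination $F$ of fields $\sigma_0(a^\top z+b)Pe_c$ with $a\in\mathbb V$ satisfies
\[
F(z)=z_y-z\qquad\text{for all $y$ and all $z\in\mathbb V$ with }\norm{z-z_y}\le\varepsilon_0,
\]
where $0<\varepsilon_0\le1$. As $-Pe_c=\sum_{c'\le C,\,c'\ne c}Pe_{c'}$, the coefficients can be taken positive, and by homogeneity they can be absorbed into $(a,b)$. Thus $F(z)=\sum_{l=1}^q\sigma_0(a_l^\top z+b_l)Pe_{c_l}$.

Let $d=d(\bx)\le\varepsilon_0$ and apply the $q$ layers $x\mapsto x+\sigma(\eta(a_l^\top x+b_l))e_{c_l}$. Their increments depend only on $z=Px$. Since $\sigma_0$ is Lipschitz, together they map $z$ to $z+\eta F(z)+O(\eta^2)$. So there are $K_0$ and $\eta_0\in(0,1]$, independent of $\bx$, such that for $0\le\eta\le\eta_0$ the inputs have norm at most $K_0\eta$, the intermediate distances are at most $d+K_0\eta$, and the final distance is
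\[
d'\le(1-\eta)d+K_0\eta^2 .
\]
Choose $\eta=\theta d$ with $\theta=\min\{\eta_0,1/(2K_0)\}$. Then $d'\le d-\theta d^2/2$, and by \eqref{eq:loss} the $q$ layers cost at most $Kd^2\le(2K/\theta)(d-d')$. Repeat this procedure indefinitely. The running costs telescope to at most $(2K/\theta)d(\bx)$, and the terminal penalty at any depth is at most $2\gamma d(\bx)^2$.
\end{proof}

\section{Turnpike Rates in ResNet Training}\label{sec:tp}

\subsection{Upper Bounds}

\begin{thm}[Turnpikes without reachability assumption]\label{thm:one}
Consider OCP \eqref{eq:ocp} with the dynamics \eqref{eq:one}.
\begin{itemize}
\item[(i)] If $\sigma$ is not a polynomial, there is a sequence $\omega(k)\to0$, independent of $N$, such that $\alpha(d(\bx_k))+r\norm{u_k}^2\le\omega(k)$ for $1\le k<N$. Moreover, $\Ne=o(\varepsilon^{-2})$ as $\varepsilon\to0$.
\item[(ii)] If $\sigma$ has a kink, there is $\Gamma>0$ such that
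\[
\Ne\le\frac{2\Gamma}{\sqrt{\alpha(\varepsilon)}}=O(\varepsilon^{-1}),
\]
and all optimal solutions of all depths satisfy, for $1\le k\le N$,
\[
J_k\le\frac{\Gamma^2}{k+1},\qquad\min_{j<k}L(\bx_j)\le\frac{4\Gamma^2}{k^2},\qquad L(\bx_N)\le\frac{4\Gamma^2}{N^2}.
\]
\end{itemize}
\end{thm}
\begin{proof}
Proposition~\ref{prop:reach} gives $\hat V=\sup_NV_N^\gamma(\bx^0)<\infty$. With $J_k=0$ for $k>N$, we have for every $k\ge0$
\begin{equation}\label{eq:count}
\#\Qe\le k+J_k/\alpha(\varepsilon).
\end{equation}

(i) The first claim follows from Lemma~\ref{lem:tail}(ii) and \eqref{eq:loss}. By \eqref{eq:count}, $\limsup_{\varepsilon\to0}\alpha(\varepsilon)\Ne\le\omega(k)$ for every $k$, which is the second claim.

(ii) There is $\Gamma$ such that $J_k\le\Gamma\sqrt{L(\bx_k)}$ for all $k<N$. For $d(\bx_k)\le\varepsilon_0$ this follows from Lemma~\ref{lem:cost} and \eqref{eq:loss}. Otherwise it follows from $J_k\le\hat V$ and $L(\bx_k)\ge\alpha(\varepsilon_0)$. Consequently,
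\[
J_k-J_{k+1}\ge L(\bx_k)\ge J_k^2/\Gamma^2 .
\]
This yields $J_0\le\Gamma^2$, and $1/J_{k+1}\ge1/J_k+1/\Gamma^2$ as long as $J_{k+1}>0$. Hence $J_k\le\Gamma^2/(k+1)$. The choice $k=\lfloor\Gamma/\sqrt{\alpha(\varepsilon)}\rfloor$ in \eqref{eq:count} bounds $\Ne$. The losses of the layers $\lfloor k/2\rfloor,\dots,k-1$ sum to at most $2\Gamma^2/k$, so the least of them is at most $4\Gamma^2/k^2$. Lemma~\ref{lem:tail}(i) gives the last estimate.
\end{proof}

Deriving decay from a comparison of cost-to-go and stage cost is standard in model predictive control \citep{gr2008}. There the comparison is linear and the decay is exponential. Here the square root cannot be avoided, as we show next.

\subsection{Optimality of the Rate}

\begin{prop}[Sharpness]\label{prop:sharp}
Let $\sigma$ be ReLU, $n=C=2$, $\gamma=1$, and $\delta=4$. Let the data be the two samples $x^\pm=(\pm1,0)$, both with label $1$. For every sufficiently small $r>0$, all optimal solutions of all depths satisfy
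\[
d(\bx_k)\ge\frac{r}{8N},\qquad 0\le k\le N.
\]
In particular, $\Ne\ge r/(8\varepsilon)-1$.
\end{prop}
\begin{proof}
Write $t(x)=[x]_1-[x]_2-4$. The loss of one sample is $\lambda(t(x))$, where $\lambda$ is convex, $\lambda(0)=\lambda'(0)=0$, $\lambda''\le1/4$, and $\lambda''\ge2\mu_1>0$ on $[-1,1]$. Put $\theta=r/\mu_1$. We take $r\le1$ so small that $9\sqrt\theta\le0.06$ and that $\lambda(t)\le34r$ implies $|t|\le1$.

\emph{Step 1: one sample.} A single sample at $x$ can receive any componentwise nonnegative increment $\Delta$. The least input norm is $\norm\Delta/\sqrt{1+\norm x^2}$, attained by $(A,b)=\Delta(x^\top,1)/(1+\norm x^2)$. Let $v_k(x)$ be the optimal cost of this one-sample problem from layer $k$ on. One increment of length $|t(x)|$ reaches zero loss, so
\begin{equation}\label{eq:v}
v_k(x)-\lambda(t(x))\le r\,t(x)^2\le\theta v_k(x)\qquad\text{if }|t(x)|\le1 .
\end{equation}
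Consider a one-sample trajectory $\bar x_1,\dots,\bar x_N$ and numbers $\nu_k$ that are at least the least input norms of its steps. Suppose that its cost, with the inputs charged as $r\nu_k^2$, is at most $17r$. This cost equals $v_1(\bar x_1)+E$, where $E=\sum_{k=1}^{N-1}E_k$ and
\[
E_k=\lambda(t(\bar x_k))+r\nu_k^2+v_{k+1}(\bar x_{k+1})-v_k(\bar x_k)\ge0 .
\]
By \eqref{eq:v}, $r\nu_k^2+v_{k+1}(\bar x_{k+1})\le E_k+\theta v_k(\bar x_k)$. Iterating gives $r\nu_k^2\le\sum_{j\le k}\theta^{k-j}E_j+17r\theta^k$, and the Cauchy--Schwarz inequality yields
\begin{equation}\label{eq:nu}
\nu_1+\dots+\nu_k\le\sqrt{2kE/r}+9\sqrt\theta\le\sqrt{2kE/r}+0.06 .
\end{equation}

\emph{Step 2: an upper bound on the value.} Merging both samples at $(4+t,0)$ in the first layer leads to
\[
U=\min_{|t|\le1}\ \big[r\big((4+t)^2+1\big)+v_1\big((4+t,0)\big)\big]\le17r .
\]
Take $t$ and a trajectory $\bar x_k$ attaining $U$, with the least-norm inputs. By \eqref{eq:nu} with $E=0$, their norms sum to at most $0.06$. For $0\le\eta\le1/2$, precede these inputs by the layer $x\mapsto x+(4+t-(1-\eta)[x]_1)_+e_1$. It maps $x^\pm$ to $\bar x_1\pm\eta e_1$. Layer $k\ge1$ is affine on the unit ball around $\bar x_k$, so the samples stay at $\bar x_k\pm\xi_k$ with $\norm{\xi_k}\le e^{0.06}\eta\le2\eta$. Their mean loss is at most $\lambda(t(\bar x_k))+\eta^2$. Thus $V_N^1(\bx^0)-L(\bx^0)\le U-2r\eta+(r+N)\eta^2$, and $\eta=r/(r+N)$ gives
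\begin{equation}\label{eq:up}
V_N^1(\bx^0)-L(\bx^0)\le U-\frac{r^2}{2N}.
\end{equation}

\emph{Step 3: a lower bound on the value.} Let $x_k^\pm$ be an optimal trajectory, let $\bar x_k$ now be its midpoint, and write $t(x_k^\pm)=t_k\pm g_k$. By \eqref{eq:up}, $|t(x_k^\pm)|\le1$ for $k\ge1$. The increments $(\Delta_1^\pm,\Delta_2^\pm)\ge0$ of the first layer satisfy
\[
\Delta_1^\pm=(4\mp1+t_1\pm g_1)+\Delta_2^\pm ,
\]
and the bracket is at least $2$. So the first neuron is active on both samples. With $\beta=(\Delta_2^++\Delta_2^-)/2$ we obtain
\[
17\ge\norm{u_0}^2\ge\tfrac12\big((\Delta_1^+)^2+(\Delta_1^-)^2\big)\ge(4+t_1)^2+(1-g_1)^2+4\beta .
\]
In particular $\beta\le2$. Note also that $\bar x_1=(4+t_1,0)+\beta\one$.

For $k\ge1$ both samples have nonnegative components, so $\norm{x_k^\pm}\le2\norm{\bar x_k}$. For a row $(a^\top,b)$ of $u_k$, the mean of the two values $(a^\top x_k^\pm+b)_+$ is one of $0$, $a^\top\bar x_k+b$, and $(a^\top x_k^\pm+b)/2$. In each case it is at most $\norm{(a,b)}\sqrt{1+\norm{\bar x_k}^2}$. Moreover, $L(\bx_k)\ge\lambda(t_k)+\mu_1g_k^2$. Hence Step~1 applies to the midpoints with $\nu_k=\norm{u_k}$, and
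\[
J_1\ge v_1(\bar x_1)+E+\mu_1\sum_{k=1}^Ng_k^2 .
\]
Now shift an optimal one-sample trajectory starting at $\bar x_1$ by $-\beta\one$. Its losses do not change. Its input cost is at most $17\theta r$ by \eqref{eq:v}, and it grows by a factor of at most $(1+\sqrt2\beta)^2\le1+7\beta$. Therefore $v_1((4+t_1,0))\le v_1(\bar x_1)+r\beta$. Adding up and comparing with \eqref{eq:up}, we find
\begin{equation}\label{eq:key}
\frac{r^2}{2N}+3r\beta+E+\mu_1\sum_{k=1}^Ng_k^2\le2rg_1 .
\end{equation}

\emph{Step 4: the gap never halves.} By \eqref{eq:key}, $g_1\ge r/(4N)$ and $\beta\le g_1$. The difference $x_1^+-x_1^-=2g_1e_1+(\Delta_2^+-\Delta_2^-)\one$ thus has norm at most $5g_1$. Suppose that $k\ge1$ is the first index with $g_{k+1}<g_1/2$. Between the layers $1$ and $k+1$, the difference of the samples has then changed by at least $g_1/\sqrt2$. It has changed by at most $5g_1(e^{\nu_1+\dots+\nu_k}-1)$, so $\nu_1+\dots+\nu_k\ge0.12$. By \eqref{eq:nu}, $E\ge r/(625k)$, and therefore
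\[
E+\mu_1\sum_{j=1}^kg_j^2\ge\frac{r}{625k}+\frac{\mu_1kg_1^2}{4}\ge\frac{\sqrt{\mu_1r}}{25}\,g_1>2rg_1 ,
\]
because $\sqrt\theta<1/50$. This contradicts \eqref{eq:key}. Hence $d(\bx_k)\ge g_k\ge g_1/2\ge r/(8N)$ for all $k\ge1$, while $d(\bx_0)=\sqrt{17}$. If $N<r/(8\varepsilon)$, all $N$ layers belong to $\Qe$.
\end{proof}

In this example, \eqref{eq:key} and Step~4 also give $g_1\le K/N$. The first layer almost merges the two samples, after which the remaining gap is too expensive to close. In particular, no exponential turnpike holds.

\section{Two-Layer Blocks and Exact Cropping}\label{sec:two}

We turn to the architecture for which \citet[Remark~11]{pf2024} justify their reachability assumption,
\begin{equation}\label{eq:two}
x^i_{k+1}=x^i_k+W_k(A_kx^i_k+b_k)_+,\qquad W_k\in\R^{n\times h},\quad A_k\in\R^{h\times n},
\end{equation}
with any hidden width $h\ge1$. In OCP \eqref{eq:ocp} we now take $u_k=(W_k,A_k,b_k)$ subject to $\norm{u_k}^2\le2\bar m$, where $\bar m\in(0,\infty]$. The case $\bar m=\infty$ is unconstrained training. For $\bar m<1$ the network is an invertible ResNet in the sense of \citet{behrmann2019}.

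\begin{defn}[Separation]
A stacked state is $s$-separated if any two of its samples either coincide or are at distance at least $s$.
\end{defn}

\subsection{Preparatory Results}

Call $\phi(x)=v(a^\top x+b)_+$ a \emph{unit neuron} if $\norm v=\norm{(a,b)}=1$. It is $1$-Lipschitz and satisfies $\norm{\phi(x)}\le1+\norm x$, and $-\phi$ is a unit neuron as well. We let it act sample-wise on stacked states. The residual of block $k$ is $\sum_{l\le h}m_{k,l}\phi_{k,l}$, where $m_{k,l}\ge0$ is the product of the norms of the inner and outer parameters of neuron $l$.

The \emph{mass} $m_k=\sum_lm_{k,l}$ is at most $\norm{u_k}^2/2$, and equality is achieved by rescaling the neurons without changing the block. This is the well-known link between weight decay and $\ell^1$ penalties \citep{neyshabur2015}. We may therefore charge each block $2rm_k$ subject to $m_k\le\bar m$, and optimal solutions satisfy $\norm{u_k}^2=2m_k$. We write $M_k=\sum_{j=k}^{N-1}m_j$.

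\begin{lem}[A priori bounds]\label{lem:apriori}
For $0\le k\le j\le N$ we have $V_N^\gamma(\bx^0)\le K$, $M_0\le K$, $\norm{\bx_k}\le K$, and $\norm{\bx_j-\bx_k}\le KM_k$. If $\bar m<1$, there is $s>0$ such that $\bx_N$ is $s$-separated for all depths and all optimal solutions.
\end{lem}
\begin{proof}
Discard repeated samples and choose $\hat\bx\in\Xs$ with distinct $\hat x^i$. For a generic orthonormal pair $a,a'$, the numbers $a^\top x^i$ are distinct, and so are the numbers $a'^\top\hat x^i$. ReLU functions span all functions on a finite subset of $\R$. Hence a sum of neurons that read $a^\top x$ and move along $a^\perp$ matches the components of $x^i$ and $\hat x^i$ in $a^\perp$. A second sum, reading $a'^\top x$ and moving along $a$, matches the remaining component. Each sum preserves the coordinate it reads, so it splits exactly into one-neuron blocks of mass at most $\bar m$.

This bounds $V_N^\gamma(\bx^0)$ and thus $M_0$. The bounds on the states follow from $1+\norm{x_k^i}\le e^{M_0}(1+\norm{x^i})$. If $\bar m<1$, block $k$ multiplies distances by at least $1-m_k\ge e^{-m_k/(1-\bar m)}$, which gives the separation.
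\end{proof}

The next lemma compresses any number of small neurons into $q=2nD+1$ blocks. The use of Carath\'eodory's theorem is familiar from shallow networks \citep{bach2017}. Let $\mathbb E(\bx)$ be the space of stacked vectors $\xi$ with $\xi^i=\xi^j$ whenever $x^i=x^j$.

\begin{lem}[Local steering]\label{lem:steer}
For $R,s>0$ there are $\eta,K>0$ with the following property. Let $\bx$ be $s$-separated with $\norm\bx\le R$, and let $\xi\in\mathbb E(\bx)$ with $\norm\xi\le\eta$. Let $\phi_l$ be finitely many unit neurons and let $\theta_l\ge0$ with $m=\sum_l\theta_l\le\eta$. Then $q$ admissible blocks map $\bx$ to $\bx+\xi$ with total mass at most
\[
m+K\Big(m^2+\Big\lVert\xi-\sum_l\theta_l\phi_l(\bx)\Big\rVert\Big).
\]
\end{lem}
\begin{proof}
We first treat $m=0$, for all $s/2$-separated $\bx$ with $\norm\bx\le R+1$. These states form finitely many compact sets, on each of which $\mathbb E(\bx)$ is constant. The values of the unit neurons at $\bx$ span $\mathbb E(\bx)$. By compactness we can choose at most $nD$ unit neurons $\psi_l$ such that $Gt=\sum_lt_l\psi_l(\bx)$ is an isomorphism onto $\mathbb E(\bx)$ with $\norm{G^{-1}}\le K_0$, where $K_0$ does not depend on $\bx$.

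Applied in sequence, the blocks $\mathrm{id}+t_l\psi_l$ map $\bx$ to $\bx+Gt+H(t)$. Here $H$ is continuous with values in $\mathbb E(\bx)$, and $\norm{H(t)}\le K\norm t^2$ for $\norm t\le1$. For small $\norm\xi$, the map $t\mapsto G^{-1}(\xi-H(t))$ sends the ball of radius $2K_0\norm\xi$ into itself. A fixed point gives the required blocks.

In the general case, Carath\'eodory's theorem reduces the sum to at most $nD+1$ terms with the same total mass and the same value at $\bx$. Applying them one per block leads to a state $\bx'$ with $\norm{\bx'-\bx-\sum_l\theta_l\phi_l(\bx)}\le Km^2$. For small $\eta$, the first case applies at $\bx'$ and $\mathbb E(\bx')=\mathbb E(\bx)$. We use it for the displacement $\bx+\xi-\bx'$ and pad with identity blocks. All masses are at most $\bar m$ if $\eta$ is small.
\end{proof}

The last preparatory lemma does not need separation.

\begin{lem}[Threshold for the remaining mass]\label{lem:thr}
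There is $c>0$ such that $M_{k+1}>0$ implies $M_k\ge c/N^2$.
\end{lem}
\begin{proof}
We may assume $M_k\le\bar m/2$. Let $\chi(\bx)\ge0$ be the maximum of $-\nabla L(\bx)^\top\phi(\bx)$ over all unit neurons. It is Lipschitz on bounded sets. Put $\vartheta_k=T_{k+1}\chi(\bx_k)-2r$. Summation by parts gives
\begin{equation}\label{eq:parts}
\sum_{j=k}^Nw_j(\bx_j-\bx_k)=\sum_{j=k}^{N-1}T_{j+1}(\bx_{j+1}-\bx_j),
\end{equation}
and Lemma~\ref{lem:apriori} gives, for $j\ge k$,
\begin{equation}\label{eq:lin}
\Big\lVert\bx_{j+1}-\bx_j-\sum_lm_{j,l}\phi_{j,l}(\bx_k)\Big\rVert\le Km_jM_k .
\end{equation}
Since $L$ lies above its tangent at $\bx_k$, these two relations imply
\[
J_k\ge T_kL(\bx_k)-\vartheta_kM_k-KNM_k^2 .
\]
On the other hand, we may use a maximizing neuron with mass $m\le\bar m$ in block $k$ and zero inputs afterwards. This gives
\[
J_k\le T_kL(\bx_k)-\vartheta_km+KNm^2 .
\]
The choices $m=0$ and $m=2M_k$ yield $|\vartheta_k|\le KNM_k$. As $M_{k+1}>0$, the same argument yields $|\vartheta_{k+1}|\le KNM_{k+1}\le KNM_k$. From
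\[
\vartheta_k-\vartheta_{k+1}=\chi(\bx_k)+T_{k+2}\big(\chi(\bx_k)-\chi(\bx_{k+1})\big)
\]
we conclude $\chi(\bx_k)\le KNM_k$. Hence $2r=T_{k+1}\chi(\bx_k)-\vartheta_k\le KN^2M_k$.
\end{proof}

\subsection{Exponential Turnpikes and Logarithmic Depth}

\begin{thm}[Exact cropping]\label{thm:two}
Consider OCP \eqref{eq:ocp} with the dynamics \eqref{eq:two}. For every $s>0$ there are $K>0$ and $\rho\in(0,1)$ such that every optimal solution of any depth $N$ with $s$-separated output $\bx_N$ satisfies
\begin{align}
\norm{\bx_k-\bx_N}+\sum_{j=k}^{N-1}\norm{u_j}^2&\le K\rho^k&&\text{for }0\le k\le N,\label{eq:A}\\
d(\bx_k)&\le K(\rho^k+1/N)&&\text{for }0\le k\le N,\label{eq:B}\\
u_k&=0&&\text{for }K\log(N+1)\le k<N.\label{eq:C}
\end{align}
If $\bar m<1$, this holds for all optimal solutions, with one pair $K,\rho$.
\end{thm}
\begin{proof}
The last claim follows from Lemma~\ref{lem:apriori}. For the rest, constants may depend on $s$.

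\emph{Step 1: localization.} By Lemmas~\ref{lem:tail} and~\ref{lem:apriori}, $M_k$ and $d(\bx_k)$ are below any prescribed positive constant for $k\ge k_0$, where $k_0$ is independent of $N$. We take this constant less than $1$ and small enough for the uses below.

For $k\ge k_0$, the blocks $k,\dots,N-1$ compose to an injective map with Lipschitz constant at most $e^{M_k}<3$. So $\bx_k$ is $s/3$-separated, and $\mathbb E=\mathbb E(\bx_k)$ does not depend on $k\ge k_0$. Coinciding samples have equal labels because $d(\bx_k)$ is small. Hence $\mathbb E$ contains all $\bx_k$ with $k\ge k_0$, and it is invariant under $P$ and under the projection onto $\Xs$. Enlarging $K$ covers all depths $N<2(k_0+q)$. So let $N\ge2(k_0+q)$ and $k_0\le k\le N/2$, and note that $N/2\le T_k\le(1+\gamma)N$.

\emph{Step 2: comparison with the mean of the tail.} Define
\[
\bar\bx_k=\frac1{T_k}\sum_{j=k}^Nw_j\bx_j,\qquad S_k=\sum_{j=k}^Nw_j\norm{P(\bx_j-\bar\bx_k)}^2,\qquad\bar d_k=d(\bar\bx_k).
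\]
Since $d$ is convex, $\bar d_k$ is small as well. The mean minimizes the weighted sum of squares, so
\begin{equation}\label{eq:var}
S_k-S_{k+1}\ge\norm{P(\bx_k-\bar\bx_k)}^2 .
\end{equation}
Summing \eqref{eq:sc} around $\bar\bx_k$ gives $J_k\ge T_kL(\bar\bx_k)+\mu S_k+2rM_k$.

Suppose that $q$ admissible blocks of total mass $m\le1$ map $\bx_k$ to some $\bx'$, and continue with zero inputs. The intermediate states are within $Km$ of $\bx'$. By Lemma~\ref{lem:loss} and optimality,
\begin{equation}\label{eq:cmp}
T_kL(\bar\bx_k)+\mu S_k+2rM_k\le T_kL(\bx')+2rm+K\big(d(\bx')m+m^2\big).
\end{equation}
By \eqref{eq:parts} and \eqref{eq:lin}, the vector $\bar\bx_k-\bx_k$ is within $KM_k^2$ of
\begin{equation}\label{eq:comb}
\sum_{j=k}^{N-1}\frac{T_{j+1}}{T_k}\sum_lm_{j,l}\phi_{j,l}(\bx_k).
\end{equation}
Because $T_k-T_{j+1}=j+1-k$, this combination has total mass $M_k-T_k^{-1}\sum_{j\ge k}M_j$.

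\emph{Step 3: three competitors.} We apply Lemma~\ref{lem:steer} and \eqref{eq:cmp} three times.

First, let $\bx'=\bx_k+P(\bar\bx_k-\bx_k)$ and use the empty combination. Then $m\le K\norm{P(\bar\bx_k-\bx_k)}$ and $L(\bx')=L(\bar\bx_k)$, so \eqref{eq:cmp} gives $M_k\le Km$. With \eqref{eq:var},
\begin{equation}\label{eq:c1}
M_k^2\le K(S_k-S_{k+1}).
\end{equation}

Second, let $\bx'$ be the projection of $\bar\bx_k$ onto $\Xs$ and use \eqref{eq:comb}. Then $m\le M_k+K(M_k^2+\bar d_k)$, so \eqref{eq:cmp} gives $T_k\mu\bar d_k^{\,2}\le K(M_k^2+\bar d_k)$. Hence
\begin{equation}\label{eq:c2}
\bar d_k\le K(M_k+1/N).
\end{equation}

Third, let $\bx'=\bar\bx_k$ and use \eqref{eq:comb}. Then $m\le M_k-T_k^{-1}\sum_{j\ge k}M_j+KM_k^2$. By \eqref{eq:cmp} and \eqref{eq:c2},
\begin{equation}\label{eq:c3}
\Psi_k:=S_k+\frac1N\sum_{j\ge k}M_j\le K\Big(M_k^2+\frac{M_k}N\Big).
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:c1}, $M_k^2+M_k/N\le K(\Psi_k-\Psi_{k+1})$. Together with \eqref{eq:c3} this shows $\Psi_{k+1}\le(1-c)\Psi_k$, $\Psi_{k_0}\le K$, and $M_k^2\le K\Psi_k$. So $M_k$ decays geometrically for $k\le N/2$. Since $M_k$ is bounded and nonincreasing, there is $\rho<1$ with $M_k\le K\rho^k$ for all $k\le N$. This is \eqref{eq:A}.

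For $j=\lfloor N/2\rfloor$ we have $d(\bx_N)\le\bar d_j+KM_j\le K/N$ by \eqref{eq:c2}. With \eqref{eq:A} this gives \eqref{eq:B}. Finally, $K\rho^k$ is below the threshold $c/N^2$ of Lemma~\ref{lem:thr} once $k$ exceeds a constant multiple of $\log(N+1)$. Then $M_{k+1}=0$, which is \eqref{eq:C}.
\end{proof}

\begin{rem}[Counting and cropping]
By \eqref{eq:B}, $\#\Qe\le1+\log(2K/\varepsilon)/\log(1/\rho)$ for $2K/N\le\varepsilon\le2K$. For smaller $\varepsilon$ we have $\#\Qe\le N<2K/\varepsilon$. Since \eqref{eq:A} and \eqref{eq:C} concern the parameters, they also apply to unseen data. Cropping after layer $k$ changes the output at any $x\in\R^n$ by $O(\rho^k(1+\norm x))$, and cropping after $K\log(N+1)$ layers does not change it at all.
\end{rem}

\subsection{Optimality of the Bounds}

\begin{prop}[Sharpness]\label{prop:sharp2}
Consider OCP \eqref{eq:ocp} with the dynamics \eqref{eq:two}.
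\begin{itemize}
\item[(i)] For every dataset with $\bx^0\notin\Xs$ there is $c>0$ such that $d(\bx_k)\ge c/N$ for all $0\le k\le N$. If $\bar m<1$, then $\Ne$ is thus exactly of order $\varepsilon^{-1}$.
\item[(ii)] Let $n=C=2$ and $\bar m\ge\norm{z_1}/2$, and let the data be the single sample $z_1/2$ with label $1$. Then every optimal solution has at least $c\log N-K$ nonzero blocks.
\end{itemize}
\end{prop}
\begin{proof}
(i) If all inputs vanish, then $d(\bx_k)=d(\bx^0)>0$. Otherwise let $j$ be the last nonzero block. Scaling its residual by $1-t$ cannot lower the cost for $t\in[0,1]$. The derivative at $t=0$ gives
\[
2rm_j\le T_{j+1}\norm{\nabla L(\bx_N)}\,\norm{\bx_{j+1}-\bx_j}\le KN\norm{\nabla L(\bx_N)}\,m_j .
\]
By \eqref{eq:loss} and Lemma~\ref{lem:tail}(i), $d(\bx_k)^2\ge2L(\bx_N)\ge\norm{\nabla L(\bx_N)}^2\ge c^2/N^2$.

(ii) Put $a=\norm{z_1}$, $v=z_1/a$, and $f(\zeta)=(1+\zeta^2)^{-1/2}$. The loss is $\lambda(v^\top x)$, where $\lambda$ is strictly decreasing on $(-\infty,a]$, $\lambda(a)=0$, and $|\lambda'(\zeta)|\le|a-\zeta|$. The least mass of an increment $\Delta$ at $x$ is $\norm\Delta f(\norm x)$.

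Given an optimal trajectory $x_k$, let $\zeta_k=\min\{a,\max_{j\le k}\norm{x_j}\}$. If $\zeta_{k+1}>\zeta_k$, then $\norm{x_k}\le\zeta_k<\zeta_{k+1}\le\norm{x_{k+1}}$. Hence the trajectory $\zeta_kv$ has no larger mass and no larger loss than $x_k$ at any layer. So it is optimal too, and the losses agree. By (i), $\zeta_N<a$. It follows that $v^\top x_k=\zeta_k\ge\norm{x_k}$, that is, $x_k=\zeta_kv$.

Let block $k-1$ be nonzero, where $1\le k<N$. Then $\zeta_{k-1}<\zeta_k$, and slightly decreasing $\zeta_k$ alone is admissible. Since this cannot lower the cost,
\[
\lambda'(\zeta_k)+2r\big(f(\zeta_{k-1})-f(\zeta_k)\big)+2r(\zeta_{k+1}-\zeta_k)f'(\zeta_k)\le0 .
\]
As $c\le-f'\le1$ on $[a/2,a]$, we get $\zeta_k-\zeta_{k-1}\le K(a-\zeta_k)$. So each of these blocks divides the distance $a-\zeta$ by at most $1+K$. By \eqref{eq:B}, which applies because a single sample is always separated, this distance falls from $a/2$ to $O(1/N)$ within the first $N-1$ blocks. The claim follows.
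\end{proof}

\section{Conclusions}\label{sec:concl}

The turnpike in ResNet training with soft cross-entropy needs no reachability assumption when the activation is not a polynomial. For ReLU and other activations with a kink, $O(\varepsilon^{-1})$ layers lie outside an $\varepsilon$-neighborhood of the minimizers, and for ReLU this order is attained. For two-layer ReLU blocks with a norm bound or separated outputs, weight decay selects a network of logarithmic depth and sets all further blocks to zero.

All results concern global minimizers, and we have not quantified how the constants depend on the dataset. Theorem~\ref{thm:two} does not cover blocks with an additional outer bias. Nor does it decide whether separation can be dispensed with in unconstrained training. These questions are left to future work.

\end{document}
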